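\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cI}{\mathcal I}
\newcommand{\po}[1]{\langle #1\rangle}

\title{Determining the Number of Factors by Marginal Likelihood in High-dimensional Item Factor Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In item factor analysis, the number of factors is usually chosen by comparing marginal likelihoods computed under a normal latent distribution. This paper develops the theory of that comparison for the logistic factor model, when the number of items $J$ diverges and the sample size $N$ grows faster than $J\log^4J$. We prove that each surplus factor lowers the deviance by $\{2+o_p(1)\}J$, which is twice its number of parameters. The constant does not depend on the item parameters. Hence the Akaike penalty is exactly the boundary between consistent selection and selection of the largest candidate model. The same limit holds for non-normal latent distributions when $N=o(J^3)$. The Bayesian information criterion remains consistent under non-normality when $N=o(J^3\log J)$, and neither order can be improved. Under normality, it also detects factors far below the strength required by joint-likelihood criteria.
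\end{abstract}

\noindent Keywords: Item factor analysis; Marginal maximum likelihood; Information criteria; Minimal penalty; Misspecified latent distribution

\section{Introduction}

Item factor analysis explains the dependence among many binary responses by a few latent traits, and it underlies much of educational and psychological measurement (Reckase, 2009). The standard fitting method is marginal maximum likelihood, which integrates the traits out under a normal distribution (Bock and Aitkin, 1981). The dimension is then chosen by a likelihood ratio test, the Akaike information criterion (AIC; Akaike, 1974), or the Bayesian information criterion (BIC; Schwarz, 1978). This practice faces three difficulties. A model with too many factors is singular, the number of parameters grows with the test length, and normality is only a working assumption (Lee, 2026).

The first difficulty has been studied mainly for a fixed number of variables. The chi-squared approximation fails for over-fitted factor models (Hayashi et al., 2007; Drton, 2009; Chen et al., 2020). Nguyen and Hirose (2026) prove consistency of the BIC in linear factor analysis, and Suzuki (2026) develops a singular BIC for the logistic model. In growing dimension, He et al.\ (2021) study tests of linear factor models against the saturated model. Sharp results on information criteria are available for the spiked covariance model (Nadler, 2010; Bai et al., 2018), where the maximized likelihood is an explicit function of sample eigenvalues. No such formula exists for item responses.

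For high-dimensional nonlinear models, Chen and Li (2022) work with the joint likelihood, in which the factors are parameters. Extending Bai and Ng (2002), they prove consistency when the penalty per factor is of larger order than $N\vee J$, and the squared singular values of the signal are larger still. They raise the problem of developing marginal-likelihood criteria in the same setting, and give a heuristic discussion of it in their Appendix E. Cui and Xu (2026) have since developed asymptotic theory for marginal maximum likelihood estimation in high dimensions. To our knowledge, the size of the over-fitted marginal likelihood ratio has remained unknown when $J$ grows, even for normal factors.

This paper finds that ratio to first order for the logistic model. Each surplus factor lowers the deviance by $\{2+o_p(1)\}J$. The result concerns the global maximum of the likelihood and identifies the minimal penalty, including its constant. We then determine how large a sample must be before non-normality produces spurious factors: the limit persists while $N=o(J^3)$, and it can fail beyond this order. Finally, we show that the BIC recovers factors whose squared singular values are of smaller order than $N$. The proofs combine an expansion of the singular, misspecified likelihood with the random matrix inequalities of Bandeira et al.\ (2023) and Brailovskaya and van Handel (2024).

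\section{Marginal-likelihood-based Information Criteria}

\subsection{Logistic Factor Model}

Let $Y_i\in\{0,1\}^J$ be the responses of individual $i=1,\dots,N$. Write $\pi(x)=e^x/(1+e^x)$ and, for $m\in\mathbb R^J$,
\[
p(y\mid m)=\prod_{j=1}^J\pi(m_j)^{y_j}\{1-\pi(m_j)\}^{1-y_j}.
\]
The individuals are independent. Each has a factor vector $F_i\in\mathbb R^{K^*}$ with unknown density $h$. Given $F_i$, the responses have probability function $p(y\mid d^*+A^*F_i)$. Here $d^*=(d_j^*)$ contains the intercepts, and $A^*$ is the $J\times K^*$ loading matrix with rows $A_j^{*T}$.

\subsection{Information Criteria}

Let $\varphi$ denote the standard normal density in any dimension. The marginal log-likelihood with $K$ factors is
\[
\ell(d,A)=\sum_{i=1}^N\log\int_{\mathbb R^K}p(Y_i\mid d+Ax)\varphi(x)\,dx .
\]
It is misspecified unless $h=\varphi$. Using the item constraint of Chen and Li (2022), with a fixed constant $C$, define
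\begin{equation}\label{eq:mml}
\hat\ell_K=\max\big\{\ell(d,A):A\in\mathbb R^{J\times K},\ (d_j^2+\|A_j\|^2)^{1/2}\le C\text{ for all }j\big\}.
\end{equation}
The estimator $\hat K$ minimizes $-2\hat\ell_K+v(N,J,K)$ over $1\le K\le K_{\max}$. We write $u_K=v(N,J,K)-v(N,J,K-1)\ge0$ for the price of the $K$th factor. That factor adds $J-K+1$ free parameters, so the AIC has $u_K=2(J-K+1)$ and the BIC has $u_K=(J-K+1)\log N$.

\section{Theoretical Results}\label{sec:theory}

We fix $1\le K^*<K_{\max}$ and work throughout in the regime
\begin{equation}\label{eq:regime}
J\to\infty,\qquad N/(J\log^4J)\to\infty ,
\end{equation}
which places no upper limit on $N$. Two assumptions are used.

\begin{assumption}\label{as:items}
There are constants $c_0>0$ and $C_0<C$ such that $\{(d_j^*)^2+\|A_j^*\|^2\}^{1/2}\le C_0$ and $\|A_j^*\|\ge c_0$ for all $j$, and all eigenvalues of $A^{*T}A^*/J$ are at least $c_0$.
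\end{assumption}

\begin{assumption}\label{as:h}
The density $h$ is fixed, has mean zero and identity covariance, and is twice continuously differentiable. For some $c_1,C_1>0$, it and its first two derivatives are bounded by $C_1\exp(-c_1\|f\|^2)$.
\end{assumption}

Assumption~\ref{as:items} says that every item measures something and that the factors are strong. The moment conditions in Assumption~\ref{as:h} are a normalization. The remaining conditions allow finite normal mixtures, skew-normal densities, and smooth densities with bounded support.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:items} and \ref{as:h}, the following hold.
\begin{enumerate}
\item[(a)] There is $c>0$ such that $\Pr(\hat\ell_{K^*}-\hat\ell_K\ge cN)\to1$ for $K<K^*$.
\item[(b)] For $K^*<K\le K_{\max}$, $\ \hat\ell_K-\hat\ell_{K^*}=O_p(J+N/J^2)$.
\item[(c)] If either $h=\varphi$ or $N=o(J^3)$, then for $K^*<K\le K_{\max}$,
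\begin{equation}\label{eq:main}
2(\hat\ell_K-\hat\ell_{K^*})=2(K-K^*)J+o_p(J).
\end{equation}
\end{enumerate}
\end{theorem}

The term $N/J^2$ cannot be removed, even when all items are identical.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $K^*=1$, $C>1$, and $d_j^*=0$, $A_j^*=1$ for all $j$. Suppose that $h$ satisfies Assumption~\ref{as:h} and
\[
\kappa(h)=\int\{2\pi'(f)-f\tanh(f/2)\}h(f)\,df>0 .
\]
This inequality holds for every finite scale mixture of centered normal densities that has unit variance and is not itself normal. If $N/J^3\to\infty$, then $\Pr(\hat\ell_2-\hat\ell_1\ge cN/J^2)\to1$ for some $c>0$.
\end{theorem}

\begin{remark}
The limit \eqref{eq:main} is free of the item parameters, of $h$, and of $C$. It is twice the value suggested by Wilks' theorem. In particular, the chi-squared test of $K^*$ against $K^*+1$ factors rejects with probability tending to one at every fixed level.

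The reason for the doubling is as follows. A surplus loading vector $a$ enters the likelihood through $aa^T$, as in tests for neglected heterogeneity (Chesher, 1984). Its score is a quadratic form in a $J\times J$ random matrix, and maximization reaches the edge of the spectrum. In the spiked covariance model this gives approximately $N(x-1-\log x)$ with $x=\{1+(J/N)^{1/2}\}^2$, which is asymptotic to $2J$. For item responses the edge depends on all the item parameters and on $h$. We show that this dependence cancels exactly against that of the Fisher information, and that factors concentrated on a few items gain no more.
\end{remark}

\begin{remark}
A wrong latent distribution biases each item parameter by $O(J^{-1})$, as in nonlinear panel models (Arellano and Bonhomme, 2009). This changes the log-likelihood by $O(N/J)$, which suggests a breakdown at $N\asymp J^2$. However, the change is common to all models with $K\ge K^*$. Only a contribution of order $N/J^2$ is left for a surplus factor, and so the breakdown is delayed to $N\asymp J^3$.
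\end{remark}

We now turn to selection.

\begin{corollary}[Minimal penalty]\label{cor:min}
Assume the conditions of Theorem~\ref{thm:main}(c). If $\liminf\min_Ku_K/J>2$ and $\max_Ku_K=o(N)$, then $\Pr(\hat K=K^*)\to1$. If $\limsup\max_Ku_K/J<2$, then $\Pr(\hat K=K_{\max})\to1$.
\end{corollary}

\begin{corollary}\label{cor:bic}
Under Assumptions~\ref{as:items} and \ref{as:h}, the BIC is consistent if $h=\varphi$ or $N=o(J^3\log J)$. In the setting of Theorem~\ref{thm:lower}, it over-selects with probability tending to one if $N/(J^3\log J)\to\infty$. The penalty $u_K=(J+N/J^2)\log J$ is consistent throughout the regime \eqref{eq:regime}.
\end{corollary}

A small penalty is useful because it allows weak factors to be retained. The next theorem adds such factors to the true model.

\begin{theorem}\label{thm:weak}
Let the data have $K^*+s\le K_{\max}$ independent standard normal factors, intercepts $d^*$ and loading matrix $(A^*,\Lambda^\dagger)$. Suppose that $(d^*,A^*)$ satisfies Assumption~\ref{as:items}, $A^{*T}\Lambda^\dagger=0$ and $\|\Lambda^\dagger\|^4\log N\to0$. Let $\tau$ be the smallest eigenvalue of the $s\times s$ matrix $\Lambda^{\dagger T}\Lambda^\dagger$. If $\min_Ku_K/J\to\infty$ and $\max_Ku_K=o(N\tau^2)$, then $\Pr(\hat K=K^*+s)\to1$.
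\end{theorem}

\begin{remark}
The weakest factor contributes a squared singular value of order $N\tau$ to the matrix of natural parameters. The conditions of Chen and Li (2022, Theorem 3) therefore require $\tau\to\infty$. By Theorem~\ref{thm:weak}, the BIC succeeds with $\tau\to0$, provided that $\tau$ is of larger order than $(J\log N/N)^{1/2}$.
\end{remark}

\section{Application to Eysenck's Personality Questionnaire}

Chen and Li (2022) report marginal AIC values for a questionnaire with $N=824$ and $J=79$. Table~\ref{tab:epq} converts those values to deviance reductions; no models have been refitted. The reduction of 132 for the fifth factor is significant at level $0.001$ when referred to a chi-squared distribution with 75 degrees of freedom. Yet it is below two per parameter, the value that Theorem~\ref{thm:main} assigns to a factor fitted to noise. The reduction for the fourth factor is well above this value, though below the BIC threshold $\log N=6.7$. This agrees with their interpretation of three main traits and a minor fourth factor. Since our theory is asymptotic, the comparison is only illustrative.

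\begin{table}[h]
\centering
\caption{Reduction in marginal deviance from adding the $K$th factor.}\label{tab:epq}
\begin{tabular}{lcccc}
\hline
$K$&2&3&4&5\\
\hline
Deviance reduction&3026&1646&362&132\\
Added parameters&78&77&76&75\\
Reduction per parameter&38.8&21.4&4.8&1.8\\
\hline
\end{tabular}
\end{table}

\section{Further Discussion}

For long tests, the AIC sits exactly at the minimal penalty, and the BIC tolerates non-normal traits until the sample size is roughly the cube of the test length. Whether the AIC itself is consistent depends on the $o_p(J)$ term in \eqref{eq:main}, which we have not determined. Our results also leave open the regime $N\asymp J$, factors of strength between those in Theorems~\ref{thm:main} and \ref{thm:weak}, missing responses, and other exponential families.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main} and the Corollaries}

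\subsection{Notation}

Write $q=K^*$, $g=g(f)=(1,f^T)^T$ and $m^*(f)=d^*+A^*f$. The $j$th row of a matrix $B$ is $B_j^T$, and $\|\cdot\|$ is the Euclidean or spectral norm. Constants $c>0$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $N$ or $J$. All statements are for large $J$. The symbol $E$ refers to the true law of the data, and $E_h$ denotes integration over $f$ against $h$.

\emph{Coordinates.} A parameter $(d,A)$ affects the likelihood only through the law $N(d,AA^T)$ of $m=d+Ax$. Decompose $m=m^*(f)+e$ with $A^{*T}e=0$. Since $(f,e)$ is Gaussian, we may write
\[
f\sim N(\mu,\Sigma),\qquad e=Bg(f)+\Lambda z,
\]
where $z$ is standard normal and independent of $f$, and the columns of $B$ and $\Lambda$ are orthogonal to those of $A^*$. The constraint in \eqref{eq:mml} keeps $\mu$ and $\Sigma$ bounded. If $\Sigma$ is nonsingular, $\Lambda$ can be taken to have $K-q$ columns. If $\Sigma$ is singular, as it must be for $K<q$, we fix any choice of $B$.

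We use the parameter $\theta=(\mu,\Sigma,B,\Gamma)$ with $\Gamma=\Lambda\Lambda^T$, and write $P_\theta$, $p_\theta$ and $\varphi_\theta$ for the model, the probability function of $Y$, and the density of $f$. The true items correspond to $\theta^*=(0,I,0,0)$. For a difference $\Delta=(\Delta_\mu,\Delta_\Sigma,\Delta_B,\Delta_\Gamma)$ of two parameters, $|\Delta|$ is the sum of the four Frobenius norms. The rank of $\Delta_\Gamma$ is at most $2K_{\max}$. Since $d_j$ and $\|A_j\|^2$ are the mean and variance of $m_j$, and $C_0<C$, every $\theta$ with $|\theta-\theta^*|$ small and $\operatorname{rank}\Gamma\le K-q$ is feasible in \eqref{eq:mml}.

\emph{Base points.} A base point is a deterministic $\theta_0=(\mu_0,\Sigma_0,B_0,0)$ with $|\theta_0-\theta^*|\to0$. Put $m^0(f)=m^*(f)+B_0g=d^0+A^0f$. Then $(d^0,A^0)$ satisfies Assumption~\ref{as:items} with other constants. Let $P_0$ and $E_0$ refer to the joint law of $(f,Y)$ at $\theta_0$, let $\varphi_0=\varphi_{\theta_0}$, and write $\po{\cdot}=E_0(\cdot\mid Y)$. Define the following functions of $f$ and $Y$:
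\begin{gather*}
\pi_j=\pi\{m_j^0(f)\},\quad w_j=\pi_j(1-\pi_j),\quad W=\operatorname{diag}(w_j),\quad r=r(f)=Y-(\pi_j)_{j\le J},\\
H=A^{0T}WA^0,\qquad \Pi=I-A^0H^{-1}A^{0T}W,\qquad V=\po{rr^T-W}.
\end{gather*}
Let $\lambda_\theta=\log(p_\theta/p_{\theta_0})$, and let $s_\Delta(f)$ be the derivative of $\log\varphi_\theta(f)$ at $\theta_0$ in direction $\Delta$. The complete-data score is
\begin{equation}\label{eq:score}
S_\Delta=s_\Delta+r^T\Delta_Bg+\tfrac12\tr\{\Delta_\Gamma(rr^T-W)\}.
\end{equation}
For symmetric $\Gamma$, put $\tilde\Gamma=\Pi\Gamma\Pi^T$ and
\begin{equation}\label{eq:info}
\cI(B,\Gamma)=E_h\Big[\sum_jw_j\big\{(\Pi Bg)_j+\tfrac12(1-2\pi_j)\tilde\Gamma_{jj}\big\}^2+\frac12\sum_{j\ne l}w_jw_l\tilde\Gamma_{jl}^2\Big].
\end{equation}
Finally, let $Q(\Delta)=E_0s_\Delta^2+\cI(\Delta_B,\Delta_\Gamma)$.

\subsection{Proofs}

Theorem~\ref{thm:main} rests on four lemmas, which are proved in Appendix~\ref{app:lemmas}.

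\begin{lemma}\label{lem:global}
Fix $\eta>0$. All feasible $\theta$ with $|\theta-\theta^*|\ge\eta$ satisfy $E\log(p_\theta/p_{\theta^*})<0$. For some $c>0$, with probability tending to one they all satisfy $\ell(\theta)\le\ell(\theta^*)-cN$.
\end{lemma}

\begin{lemma}\label{lem:base}
Let $\theta_0$ maximize $E\log p_\theta(Y)$ over feasible $q$-factor parameters, with $\theta_0=\theta^*$ if $h=\varphi$. Then $|\theta_0-\theta^*|\lesssim J^{-1/2}$. At this base point, $E\po{s_\Delta}=0$ and $E\po{rg^T}=0$, and $\Xi=EV$ satisfies $\|\Xi\|\lesssim J^{-1}$. If $h=\varphi$, then $\Xi=0$.
\end{lemma}

The next two lemmas use this base point. With a subscript $i$ denoting evaluation at $Y_i$, set
\[
U=(NJ)^{-1/2}\sum_i\po{rg^T}_i,\qquad X=(NJ)^{-1/2}\sum_i(V_i-\Xi).
\]

\begin{lemma}\label{lem:quad}
We have $Q(\Delta)\asymp|\Delta|^2$ and $\|U\|_F+\|X\|=O_p(1)$. For a small constant $\eta_0$, uniformly over $\theta=\theta_0+\Delta$ with $|\Delta|\le\eta_0$,
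\begin{align*}
2\{\ell(\theta)-\ell(\theta_0)\}={}&(NJ)^{1/2}\{2\tr(U^T\Delta_B)+\tr(X\Gamma)\}+N\tr(\Xi\Gamma)-NQ(\Delta)\\
&+O(N|\Delta|^3)+o_p(N|\Delta|^2+J).
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:limit}
For $0\le k\le K_{\max}$ and every sufficiently large constant $M$,
\[
\sup\big\{2\tr(U^TB)+\tr(\Lambda^TX\Lambda)-\cI(B,\Lambda\Lambda^T)\big\}=q+1+2k+o_p(1).
\]
The supremum is over $B\in\mathbb R^{J\times(q+1)}$ and $\Lambda\in\mathbb R^{J\times k}$ with $A^{*T}(B,\Lambda)=0$ and $\|B\|_F+\|\Lambda\Lambda^T\|_F\le M$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $K<q$, then $\Sigma$ is singular and $|\theta-\theta^*|\ge1$, so Lemma~\ref{lem:global} gives (a). Let $K\ge q$, and let $\theta_0+\hat\Delta$ attain $\hat\ell_K$. Lemmas~\ref{lem:global} and \ref{lem:base} give $|\hat\Delta|=o_p(1)$. Since $\hat\ell_K\ge\ell(\theta_0)$, Lemma~\ref{lem:quad} then gives
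\[
|\hat\Delta|=O_p\{(J/N)^{1/2}+\|\Xi\|\},\qquad \hat\ell_K-\ell(\theta_0)=O_p(J+N\|\Xi\|^2).
\]
This proves (b). Under the conditions of (c), $\|\Xi\|=o\{(J/N)^{1/2}\}$. It therefore suffices to maximize over $|\Delta|\le M(J/N)^{1/2}$ for large $M$, where the term in $\Xi$ and the remainders are $o_p(J)$. The remaining expression is largest at $\Delta_\mu=0$ and $\Delta_\Sigma=0$. Rescaling $\Delta$ by $(J/N)^{1/2}$ and applying Lemma~\ref{lem:limit}, we obtain
\[
2\{\hat\ell_K-\ell(\theta_0)\}=\{q+1+2(K-q)\}J+o_p(J).
\]
Subtracting the case $K=q$ proves (c).
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:min} and \ref{cor:bic}]
All the penalties considered are $o(N)$, so Theorem~\ref{thm:main}(a) excludes $\hat K<q$. Corollary~\ref{cor:min} now follows from \eqref{eq:main}, and it covers the BIC when $h=\varphi$. The other consistency statements follow from Theorem~\ref{thm:main}(b), because $J+N/J^2=o(u_K)$ in those cases. If $N/(J^3\log J)\to\infty$, then $J\log N=o(N/J^2)$, and by Theorem~\ref{thm:lower} the BIC prefers two factors to one.
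\end{proof}

\section{Proof of Supporting Lemmas}\label{app:lemmas}

\subsection{Expansions at a Base Point}

In this subsection $\theta_0$ is any base point. We write $Z=\cO(a)$ if $(E_0\|Z\|^p)^{1/p}\lesssim a$ for each fixed $p$, and $\|\cdot\|_{\psi_1}$ for the sub-exponential norm under $P_0$. Bounds of both kinds are preserved by $\po{\cdot}$. Where a radius $\eta_0$ appears, it must be small in terms of the exponent $p$ in $\cO(\cdot)$. Only finitely many such exponents are needed, so $\eta_0$ is chosen once.

The letter $\xi$ denotes a function of the form $c\exp(c\|f\|)$, with $c$ changing from line to line. Thus $\xi=\cO(1)$ and $E_h\xi<\infty$. Assumption~\ref{as:items} gives
\begin{equation}\label{eq:basic}
w_j\ge1/\xi,\quad\|H^{-1}\|\le\xi/J,\quad\|\Pi\|\le\xi,\quad\|\Pi x-x\|_\infty\le\xi J^{-1/2}\|x\|.
\end{equation}
We also have
\begin{equation}\label{eq:proj}
\Pi^TW\Pi=W-WA^0H^{-1}A^{0T}W,
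\end{equation}
where the subtracted matrix is positive semidefinite with trace at most $q$. Given $f$, the entries of $r$ are independent, centered and bounded. Hence $a^Tr$ is sub-Gaussian for unit $a$, and $\tr\{M(rr^T-W)\}$ has $\psi_1$ norm $O(\|M\|_F)$ by the Hanson--Wright inequality. In particular, $\|S_\Delta\|_{\psi_1}\lesssim|\Delta|$.

\begin{lemma}\label{lem:post}
Let $\hat f$ be the posterior mode, and let $f'$ be a posterior draw that is independent of $f$ given $Y$. Then $\hat f-f$ and $f'-f$ are $\cO(J^{-1/2})$, and
\begin{gather*}
\po f-f=H^{-1}A^{0T}r+\cO(J^{-1}),\qquad\cov(f\mid Y)=H^{-1}+\cO(J^{-3/2}),\\
\po r=\Pi^Tr+\cO(J^{-1/2}).
\end{gather*}
Moreover, $Va=rr^T\Pi a+\cO(\|a\|)$ for deterministic $a$, and $\po{S_\Delta}=s_\Delta+\tilde S_\Delta+\cO(J^{-1/2}|\Delta|)$. Here $\tilde S_\Delta$ has conditional mean zero given $f$, and its conditional variance has $h$-integral $\cI(\Delta_B,\Delta_\Gamma)$.
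\end{lemma}

\begin{proof}
The gradient of the log posterior at $f$ has norm $\gamma=\cO(J^{1/2})$. Its negative Hessian is at least $cI$ everywhere, and at least $(J/\xi)I$ on the unit ball around $f$. Thus $\|\hat f-f\|\lesssim\gamma$ and $\min(\|\hat f-f\|,1)\le\xi\gamma/J$. Consequently
\begin{equation}\label{eq:mode}
\|\hat f-f\|\lesssim\xi\gamma/J+\gamma(\xi\gamma/J)^2 ,
\end{equation}
which is $\cO(J^{-1/2})$. The same order holds for $\hat f-f'$, since $(f',Y)$ has the law of $(f,Y)$. Taylor expansion gives
\begin{equation}\label{eq:taylor}
r(f')=r-WA^0(f'-f)+\cO(J^{-1/2}).
\end{equation}
The gradient of the log posterior at $f'$ is therefore $A^{0T}r-H(f'-f)+\cO(1)$. By integration by parts, this gradient has posterior mean zero and posterior covariance $-I$ with $f'$. These identities yield the expansions of $\po f$ and $\cov(f\mid Y)$, and then \eqref{eq:taylor} yields that of $\po r$.

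The claim about $Va$ follows from $r(f')-r=\cO(1)$ and $\|r\|\le J^{1/2}$. For unit $a$, write $\po{(a^Tr)^2}$ as a squared posterior mean plus a posterior variance. By \eqref{eq:taylor} and \eqref{eq:proj},
\[
a^TVa=(r^T\Pi a)^2-a^T\Pi^TW\Pi a+\cO(J^{-1/2}).
\]
As $\Delta_\Gamma$ has bounded rank, the expansion of $\po{S_\Delta}$ holds with
\[
\tilde S_\Delta=r^T\Pi\Delta_Bg+\tfrac12\tr\{\Pi\Delta_\Gamma\Pi^T(rr^T-W)\}.
\]
The identity $r_j^2-w_j=(1-2\pi_j)r_j$ gives the variance formula \eqref{eq:info}.
\end{proof}

\begin{lemma}\label{lem:info}
Let $\Gamma$ be symmetric of rank at most $2K_{\max}$, and put $\gamma=\max_j|\Gamma_{jj}|$. If $\|B\|_F+\|\Gamma\|_F=O(1)$, then
\begin{equation}\label{eq:flatinfo}
\cI(B,\Gamma)=E_h\big\{\|W^{1/2}\Pi Bg\|^2+\tfrac12\|W^{1/2}\tilde\Gamma W^{1/2}\|_F^2\big\}+O\{(\gamma+J^{-1/2})^{1/2}\}.
\end{equation}
Furthermore, $Q(\Delta)\asymp|\Delta|^2$ for every difference $\Delta$ of two parameters.
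\end{lemma}

\begin{proof}
By \eqref{eq:basic}, $|\tilde\Gamma_{jj}-\Gamma_{jj}|\le\xi J^{-1/2}$ and $\sum_j|\tilde\Gamma_{jj}|\le\xi$. Hence $\sum_j\tilde\Gamma_{jj}^2\le\xi(\gamma+J^{-1/2})$, and the Cauchy--Schwarz inequality gives \eqref{eq:flatinfo}.

The upper bound on $Q$ is immediate, and $E_0s_\Delta^2\asymp\|\Delta_\mu\|^2+\|\Delta_\Sigma\|_F^2$. It remains to show that $\cI(B,\Gamma)\ge c$ when $\|B\|_F+\|\Gamma\|_F=1$ and $A^{*T}(B,\Gamma)=0$. If $A^{*T}x=0$, the distance from $x$ to the column space of $A^0$ is at least $\|x\|/2$, so $\|\Pi x\|\ge\|x\|/2$. The expectation in \eqref{eq:flatinfo} is thus bounded below, which settles the case of small $\gamma$. Otherwise, keep in \eqref{eq:info} only the term of the first sum for which $|\Gamma_{jj}|=\gamma$. This gives
\[
\cI(B,\Gamma)\ge E_h\big[w_j\{B_j^Tg+\tfrac12(1-2\pi_j)\Gamma_{jj}\}^2\big]-O(J^{-1/2})\ge c\gamma^2-O(J^{-1/2}).
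\]
The last step holds because $1-2\pi_j$ is not affine in $f$ on any open set, and $(d_j^0,A_j^0)$ ranges over a compact set on which $A_j^0\ne0$.
\end{proof}

Let $L_\theta(f,Y)$ be the density of $(f,Y)$ under $P_\theta$ relative to $P_0$, so that $e^{\lambda_\theta}=\po{L_\theta}$.

\begin{lemma}\label{lem:path}
Let $\theta$ and $\theta'$ be within distance $\delta\le\eta_0$ of $\theta_0$, and let $\Delta=\theta-\theta'$. Then $\|\lambda_\theta-\lambda_{\theta'}\|_{\psi_1}\lesssim|\Delta|$, and both $L_\theta-L_{\theta'}-S_\Delta$ and $\lambda_\theta-\lambda_{\theta'}-\po{S_\Delta}$ are $\cO(\delta|\Delta|)$. For every value of $Y$, $|\lambda_\theta-\lambda_{\theta'}|+|\po{S_\Delta}|\lesssim J|\Delta|$.
\end{lemma}

\begin{proof}
Let a subscript $t\in(0,1)$ refer to the parameter $\theta'+t\Delta$. Write $\Gamma_t=\Lambda_t\Lambda_t^T$, where $\Lambda_t$ has $2K_{\max}$ columns. Put $e_t=(B_t-B_0)g+\Lambda_tz$, with $z$ standard normal and independent of $(f,Y)$ under $P_0$. The density of $(f,z,Y)$ under $P_t$ relative to $P_0$ is
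\[
M_t=(\varphi_t/\varphi_0)(f)\exp(r^Te_t-\beta_t),\qquad0\le\beta_t\le\|e_t\|^2/8 .
\]
We have $\|B_t-B_0\|+\|\Lambda_t\|^2\lesssim\delta$ and $|\log(\varphi_t/\varphi_0)|\lesssim\delta(1+\|f\|^2)$. So $\log M_t$ is the sum of $r^T\Lambda_tz$, which has $\psi_1$ norm $O(\delta^{1/2})$, and a term with $\psi_1$ norm $O(\delta)$. Therefore
\[
M_t=1+r^T\Lambda_tz+\cO(\delta),\qquad1/M_t=\cO(1).
\]
Jensen's inequality gives $1/\po{L_t}=\cO(1)$.

Gaussian integration by parts gives $\partial_tL_t=E_z(M_tS_t)$. Here $S_t$ is \eqref{eq:score} with $s_\Delta$ computed at $\varphi_t$, and with $r$ and $W$ computed at $m^0(f)+e_t$. By Taylor expansion in $e_t$, the difference $S_t-S_\Delta$ is a term linear in $z$ of order $\cO(\delta^{1/2}|\Delta|)$, plus $\cO(\delta|\Delta|)$. Terms linear in $z$ vanish on averaging, so $L_t=1+\cO(\delta)$ and $\partial_tL_t=S_\Delta+\cO(\delta|\Delta|)$. Since $\partial_t\lambda_t=\po{\partial_tL_t}/\po{L_t}$, integration over $t$ proves the two expansions.

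We also have $\partial_t\lambda_t=E_t(S_t\mid Y)$, whose $\psi_1$ norm under $P_t$ is $O(|\Delta|)$. The Cauchy--Schwarz inequality and $1/\po{L_t}=\cO(1)$ transfer this bound to $P_0$. Finally, $p_t(y)\ge e^{-O(J)}$ for all $y$. Hence $E_t\{\exp(\|f\|^2/8)\mid y\}\le e^{O(J)}$, and so $E_t(\|f\|^2\mid y)\lesssim J$. The same holds at $\theta_0$, and the last assertion follows.
\end{proof}

We next compare the true law with $P_0$. Let $R(Y)$ be the true probability function of $Y$ divided by $p_{\theta_0}$, and let $\rho=h/\varphi_0$. By Assumption~\ref{as:h}, $\rho$ and its first two derivatives are bounded by a multiple of $\varrho(f)=\exp(\alpha\|f\|^2)$ for some $0\le\alpha<1/2$. Choose $p_1>1$ so that $\varrho$ is bounded in $L^p(P_0)$ for some $p>p_1$, and let $\cO_1(a)$ denote a bound of order $a$ in $L^{p_1}(P_0)$.

\begin{lemma}\label{lem:ratio}
Suppose that $\|B_0\|_F\lesssim J^{-1/2}$. Then
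\begin{equation}\label{eq:R}
R=\rho(f)+r^T\zeta(f)+\cO_1(J^{-1}),\qquad\zeta=A^0H^{-1}\nabla\rho-\rho\,\Pi B_0g .
\end{equation}
In particular, $R=\rho+\cO_1(J^{-1/2})$. Moreover, uniformly over $\theta=\theta_0+\Delta$ with $|\Delta|\le\eta_0$,
\begin{equation}\label{eq:pop}
E\lambda_\theta=E\po{S_\Delta}-\tfrac12Q(\Delta)+O(|\Delta|^3)+o(1)|\Delta|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $R=\po{\rho e^D}$, where $D=\log\{p(Y\mid m^*(f))/p(Y\mid m^0(f))\}$. Now $|D|\le\|B_0g\|_1\lesssim1+\|f\|$, and $D=-r^TB_0g+\cO(J^{-1})$ with $r^TB_0g=\cO(J^{-1/2})$. Hence $e^D=1-r^TB_0g+\cO(J^{-1})$. Evaluate $\rho e^D$ at $f'$ and expand $\rho(f')$ to first order around $f$. The remainder is at most a multiple of $\{\varrho(f)+\varrho(f')\}\|f'-f\|^2$. Averaging over $f'$ gives
\[
R=\rho+\nabla\rho^T(\po f-f)-\rho\po r^TB_0g+\cO_1(J^{-1}),
\]
and Lemma~\ref{lem:post} yields \eqref{eq:R}. Since $R$ is bounded in $L^{p_1}$, H\"older's inequality transfers $\cO$ and $\psi_1$ bounds on functions of $Y$ from $P_0$ to the true law.

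For \eqref{eq:pop}, drop the subscripts $\theta$ and $\Delta$, and let $\simeq$ mean equality up to the error in \eqref{eq:pop}. By Lemmas~\ref{lem:path} and \ref{lem:post},
\[
E\lambda\simeq E(e^\lambda-1)-\tfrac12E\lambda^2,\qquad E\lambda^2\simeq E_0\{\rho(s+\tilde S)^2\}=E_hs^2+\cI(\Delta_B,\Delta_\Gamma).
\]
Also
\[
E(e^\lambda-1)-E\po S=E_0\{R(L-1-S)\}\simeq E_0\{\rho(L-1-S)\}=E_h(\varphi_\theta/\varphi_0-1-s).
\]
Write $\varphi_\theta/\varphi_0-1-s=s_2+s^2/2+\cO(|\Delta|^3)$, where $s_2=\log(\varphi_\theta/\varphi_0)-s$ is a quadratic polynomial with coefficients $O(|\Delta|^2)$. The left side has $\varphi_0$-integral zero, and the first two moments of $h$ and $\varphi_0$ differ by $o(1)$. Thus $E_hs_2\simeq E_0s_2\simeq-E_0s^2/2$. Combining these relations cancels $E_hs^2$ and proves \eqref{eq:pop}.
\end{proof}

\begin{lemma}\label{lem:emp}
Let the $Y_i$ be drawn independently from a law whose density relative to $P_0$ is bounded in $L^{p_1}$, and put $\mathbb G\psi=\sum_i\{\psi(Y_i)-E\psi\}$. Let $\theta'$ be deterministic with $|\theta'-\theta_0|^2\log N\to0$. Uniformly over $\theta=\theta'+\Delta$ within distance $\eta_0$ of $\theta_0$,
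\[
\mathbb G(\lambda_\theta-\lambda_{\theta'}-\po{S_\Delta})=o_p(N|\Delta|^2+J),\qquad\mathbb G\po{s_\Delta}=O_p(N^{1/2}|\Delta|).
\]
In addition, $\|\mathbb G\po{rg^T}\|_F+\|\mathbb GV\|=O_p\{(NJ)^{1/2}\}$.
\end{lemma}

\begin{proof}
Let $Z=\lambda_\theta-\lambda_{\theta'}-\po{S_\Delta}$ and $\delta=|\Delta|+|\theta'-\theta_0|$. By Lemma~\ref{lem:path}, for integers $p\ge2$,
\[
E|Z|^p\le(EZ^4)^{1/2}(E|Z|^{2p-4})^{1/2}\lesssim(\delta|\Delta|)^2\,p!\,(c|\Delta|)^{p-2}.
\]
The parameter set has an $N^{-2}$-net with log-cardinality $O(J\log N)$, and the last assertion of Lemma~\ref{lem:path} makes the discretization error negligible. Bernstein's inequality and a union bound give, uniformly and with probability tending to one,
\[
|\mathbb GZ|\lesssim\delta|\Delta|(NJ\log N)^{1/2}+|\Delta|J\log N+1 .
\]
This is $o(N|\Delta|^2+J)$, because \eqref{eq:regime} implies $J\log^2N=o(N)$. The bounds for $\po{s_\Delta}$ and $\po{rg^T}$ follow from second moments. The bound for $V$ follows by applying Bernstein's inequality to $a^TVa$ on a $1/4$-net of the unit sphere.
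\end{proof}

\subsection{Proof of Lemmas~\ref{lem:global}--\ref{lem:quad}}

\begin{proof}[Proof of Lemma~\ref{lem:global}]
Use the base point $\theta^*$, and put $t_0=(1-1/p_1)/2$. We claim that for some $c>0$,
\begin{equation}\label{eq:chernoff}
\min_{0\le t\le t_0}Ee^{t\lambda_\theta}\le1-c\qquad\text{for all feasible $\theta$ with }|\theta-\theta^*|\ge\eta .
\end{equation}
The first assertion then follows from Jensen's inequality. For the second, $\log p_\theta(y)$ is $O(J)$-Lipschitz in $(d,A)$, by the argument that ends the proof of Lemma~\ref{lem:path}. Chernoff's bound on an $N^{-2}$-net of the set in \eqref{eq:chernoff} therefore suffices, since $J\log N=o(N)$.

Suppose that \eqref{eq:chernoff} fails, so that the minimum tends to one along a sequence of such $\theta$. We pass to subsequences freely and assume that $(\mu,\Sigma)\to(\mu_\infty,\Sigma_\infty)$. Write $\lambda=\lambda_\theta$.

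\emph{Step 1: $\Sigma_\infty$ is nonsingular, and $B$ and $\Lambda$ are bounded.} The total variation distance between $p_\theta$ and $p_{\theta^*}$ cannot tend to one. Otherwise $E_0e^{\lambda/2}\to0$, and H\"older's inequality gives $Ee^{t_0\lambda}\to0$.

Let $\mathcal L$ be the span of the columns of $d$, $A$, $d^*$ and $A^*$, which has bounded dimension. Let $\hat m$ maximize $p(Y\mid\cdot)$ over $\mathcal L\cap[-M,M]^J$. Under either law, $m$ lies in this set except on an event whose probability is uniformly small for large $M$. When it does, strong concavity bounds $\|\hat m-m\|$ by a multiple of the norm of the projection of $Y-\pi(m)$ on $\mathcal L$, which is $O_p(1)$. So $\hat m$ determines $f$ up to $O_p(J^{-1/2})$ and $e$ up to $O_p(1)$. If $\Sigma_\infty$ were singular, the estimate of $f$ would separate the two laws. If $E_\theta\|e\|^2\to\infty$, then $\|e\|\to\infty$ in probability, because $e$ is Gaussian in a space of bounded dimension, and the estimate of $e$ would separate them. This proves the claim of Step 1.

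Let $\hat f$ be the posterior mode under $\theta^*$. We now have $A^{*T}r=O_p(J^{1/2})$ under both laws. The deterministic bound \eqref{eq:mode} and Taylor expansion of the equation for $\hat f$ show that, under both laws and for deterministic unit $a$,
\begin{equation}\label{eq:both}
\hat f-f=O_p(J^{-1/2}),\qquad a^Tr(\hat f)=r^T\Pi a+o_p(1).
\end{equation}
Let $\chi=\min(\rho,M)$, and let $\epsilon_M$ be the $L^{p_1}$ norm of $\rho-\chi$, which tends to zero as $M\to\infty$. By Lemma~\ref{lem:ratio} and H\"older's inequality, for $t\le t_0$,
\begin{equation}\label{eq:trunc}
Ee^{t\lambda}\le E_0\{\chi(\hat f)e^{t\lambda}\}+\epsilon_M+o(1).
\end{equation}

\emph{Step 2: $(\mu_\infty,\Sigma_\infty)=(0,I)$.} Let $\varphi_\infty$ be the limiting normal density, and let $\vartheta$ be $\varphi_\infty/\varphi$ truncated to $[1/M',M']$. Apply $x^t\le t\vartheta^{t-1}x+(1-t)\vartheta^t$ in \eqref{eq:trunc}, with $x=e^\lambda$ and $\vartheta=\vartheta(\hat f)$. By \eqref{eq:both},
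\[
\limsup Ee^{t\lambda}\le\int\chi\{t\vartheta^{t-1}\varphi_\infty+(1-t)\vartheta^t\varphi\}+\epsilon_M .
\]
Letting $M'\to\infty$ and then $M\to\infty$ gives the bound $\int h(\varphi_\infty/\varphi)^t$. This equals one at $t=0$. Its derivative there is $\int h\log(\varphi_\infty/\varphi)=\int\varphi\log(\varphi_\infty/\varphi)$, since $h$ and $\varphi$ share their first two moments. The derivative is negative unless $\varphi_\infty=\varphi$, and so $\varphi_\infty=\varphi$.

\emph{Step 3: the rows of $B$ and $\Lambda$ tend to zero uniformly.} Let $\omega(x)=t_0x+1-t_0-x^{t_0}\ge0$. By \eqref{eq:trunc} and Step 2,
\[
Ee^{t_0\lambda}\le1-E_0\{\chi(\hat f)\omega(e^\lambda)\}+\epsilon_M+o(1).
\]
Choose a ball $\mathcal B$ on which $\rho\ge c$. Since $M$ is arbitrary, $E_0\{1_{\mathcal B}(\hat f)\omega(e^\lambda)\}\to0$. For each $\epsilon>0$ there is a constant $c_\epsilon$ with $|x-1|\le\epsilon+c_\epsilon\omega(x)$. Hence
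\begin{equation}\label{eq:merge}
\sup_{|T|\le1}\big|E_\theta\{1_{\mathcal B}(\hat f)T(Y)\}-E_0\{1_{\mathcal B}(\hat f)T(Y)\}\big|\to0 .
\end{equation}
Take the item $j$ that maximizes $\|B_j\|+\|\Lambda_j\|$. Assume that the affine functions $m_j^*(f)$ and $m_j^*(f)+B_j^Tg$ converge to $l_0(f)$ and $l_1(f)$, and that $\|\Lambda_j\|\to\sigma$. In \eqref{eq:merge}, take $T$ to be the response to item $j$ times a continuous function of $\hat f$. It follows that, for scalar standard normal $z$,
\[
E_z\pi\{l_1(f)+\sigma z\}=\pi\{l_0(f)\}
\]
on $\mathcal B$, and hence everywhere by analyticity. The function $l_0$ is not constant, by Assumption~\ref{as:items}, and $l_1$ has the same zeros and sign. So $l_1=\beta l_0$ for some $\beta>0$. A standard logistic variable $Z$ independent of $z$ then has the property that $Z+\sigma z$ and $\beta Z$ are equal in law. The logistic characteristic function decays only exponentially, which forces $\sigma=0$ and then $\beta=1$. Thus $\|B_j\|+\|\Lambda_j\|\to0$, and $\|e\|_\infty=o_p(1)$ under $P_\theta$.

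\emph{Step 4: $B$ and $\Lambda$ tend to zero in Frobenius norm.} Under $P_\theta$, use common uniform variables to couple $Y$ with a vector $Y^\circ$ drawn from $p(\cdot\mid m^*(f))$. Let $r^\circ$ be the residual of $Y^\circ$. Given $(f,z)$, the entries of $r-r^\circ$ are independent with variances at most $\|e\|_\infty$, and their mean vector is within $O(\|e\|_\infty\|e\|)$ of $We$. By \eqref{eq:both},
\[
a^Tr(\hat f)=r^{\circ T}\Pi a+e^TW\Pi a+o_p(1)
\]
under $P_\theta$. Under $P_0$ the same holds without the second term. On $\{f\in\mathcal B\}$ both terms have bounded fourth moments, and the first has conditional mean zero given $(f,z)$. Comparing second moments by means of \eqref{eq:merge} and Step 2 gives $E_\theta\{1_{\mathcal B}(f)(e^TW\Pi a)^2\}\to0$. Sum this over an orthonormal basis of the column space of $(B,\Lambda)$, which contains $e$. The sum of squares is at least $(e^TW\Pi e)^2/\|e\|^2$, and $e^TW\Pi e=\|W^{1/2}\Pi e\|^2\ge c\|e\|^2$ on $\mathcal B$. Hence $E_\theta\{1_{\mathcal B}(f)\|e\|^2\}\to0$, and $\|B\|_F+\|\Lambda\|_F\to0$. Together with Step 2, this contradicts $|\theta-\theta^*|\ge\eta$.
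\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Lemma~\ref{lem:global} gives $|\theta_0-\theta^*|\to0$. Apply Lemma~\ref{lem:ratio} first at the base point $\theta^*$, with $\Delta=\theta_0-\theta^*$. There $E_hs_\Delta=0$, since $s_\Delta$ is a quadratic polynomial with $\varphi$-integral zero. So $E\po{S_\Delta}=E_0(RS_\Delta)=O(J^{-1/2}|\Delta|)$. By \eqref{eq:pop} and Lemma~\ref{lem:info}, $0\le O(J^{-1/2}|\Delta|)-c|\Delta|^2$. This proves $|\theta_0-\theta^*|\lesssim J^{-1/2}$.

Now take $\theta_0$ as the base point. It is an interior maximizer, and small changes of $\mu_0$, $\Sigma_0$, or any row of $(d^0,A^0)$ remain in the $q$-factor model. Hence $E\po{s_\Delta}=0$ and $E\po{r_jg}=0$ for every $j$. Put
\[
G_j=E_h(w_jgg^T),
\]
whose eigenvalues are bounded above and away from zero. By \eqref{eq:basic}, the vector $\zeta$ in \eqref{eq:R} satisfies $|\zeta_j+\rho B_{0j}^Tg|\le\varrho\xi/J$. Therefore
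\[
0=E_0(Rr_jg)=E_0(w_j\zeta_jg)+O(J^{-1})=-G_jB_{0j}+O(J^{-1}).
\]
It follows that $\|B_{0j}\|\lesssim J^{-1}$ and $|\zeta_j|\le\varrho\xi/J$, uniformly in $j$. For a unit vector $a$, a second use of \eqref{eq:R} gives
\[
a^T\Xi a=E_0[R\{(a^Tr)^2-a^TWa\}]=\sum_ja_j^2E_0(\zeta_jr_j^3)+O(J^{-1})=O(J^{-1}).
\]
If $h=\varphi$, then $R=1$ and $\Xi=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
Write $\ell(\theta)-\ell(\theta_0)=NE\lambda_\theta+\mathbb G\lambda_\theta$. Apply \eqref{eq:pop} to the first term, noting that $E\po{S_\Delta}=\tr(\Xi\Gamma)/2$ by Lemma~\ref{lem:base}. Apply Lemma~\ref{lem:emp} with $\theta'=\theta_0$ to the second term, and use $N^{1/2}|\Delta|=o(N|\Delta|^2+J)$. The other assertions are contained in Lemmas~\ref{lem:info} and \ref{lem:emp}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:limit}}

We use two published results. Let $\mathsf X$ be a sum of independent centered symmetric $n\times n$ random matrices, each of norm at most $b$. Put $\sigma^2=\|E\mathsf X^2\|$ and $\nu^2=\sup_{\|M\|_F=1}\operatorname{var}\{\tr(M\mathsf X)\}$.
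\begin{enumerate}
\item[(F1)] For every deterministic positive definite $Z$ and $t\ge0$, with probability at least $1-2ne^{-t}$,
\[
\lambda_{\max}\{\mathsf X-Z^{-1}-E(\mathsf XZ\mathsf X)\}\le c\{(\nu\sigma)^{1/2}(\log n)^{3/4}+\nu t^{1/2}+b^{1/3}\sigma^{2/3}t^{2/3}+bt\},
\]
where $c$ is universal. This is the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, Section 2.3). The upper edge of the corresponding free model is nonpositive by the formula of Lehner (1999); see Bandeira et al.\ (2023, Lemma 2.4).
\item[(F2)] If $n\to\infty$ and $\|E\mathsf X^2-I\|+\nu+b\to0$, the expected spectral distribution of $\mathsf X$ converges to the semicircle law on $[-2,2]$. This combines Bandeira et al.\ (2023, Theorem 2.10(a)) with the resolvent universality theorems of Brailovskaya and van Handel (2024, Section 2.2).
\end{enumerate}
For our matrix $X$, we have $b\lesssim(J/N)^{1/2}$ because $\|V\|\le J$. We also have $\nu\lesssim J^{-1/2}$ because $\tr(MV)=\cO(\|M\|_F)$, and hence $\sigma\lesssim1$. The same orders hold for $X\otimes I_k$. By \eqref{eq:regime}, the bound in (F1) is $o(1)$ whenever $t=O(\log J)$.

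For $\Lambda\in\mathbb R^{J\times k}$, define the $k\times k$ matrices
\[
T_j(\Lambda)=E_h(w_j\Lambda^T\Pi^TW\Pi\Lambda).
\]
Given an orthogonal projection $P$ on $\mathbb R^J$, write $\Lambda^\perp=(I-P)\Lambda$, and similarly for other vectors and matrices.

\begin{lemma}\label{lem:matrix}
Consider a deterministic collection of at most $J^{O(1)}$ tuples $(P,Z_1,\dots,Z_J)$. Suppose that each $P$ is an orthogonal projection of bounded rank, and each $Z_j$ is a symmetric $k\times k$ matrix with eigenvalues in a fixed compact subset of $(0,\infty)$. Uniformly over the collection and over $\Lambda$,
\begin{equation}\label{eq:key}
\tr(\Lambda^TX\Lambda)\le\sum_j\Lambda_j^{\perp T}Z_j^{-1}\Lambda_j^\perp+\frac1J\sum_j\tr\{Z_jT_j(\Lambda)\}+o_p(1)\|\Lambda\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
Apply (F1) and a union bound to $X\otimes I_k$, with
\[
Z=\operatorname{diag}(Z_1,\dots,Z_J)+J^{1/2}P\otimes I_k .
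\]
It remains to bound two deterministic quadratic forms at the vector of stacked rows of $\Lambda$, and we may take $\|\Lambda\|_F=1$. From $x^TZ^{-1}x=\sup_y(2x^Ty-y^TZy)$, the form of $Z^{-1}$ is at most the first term of \eqref{eq:key} plus $J^{-1/2}$. In the other form, the projection contributes $J^{1/2}E\|PX\Lambda\|_F^2\lesssim J^{1/2}\nu^2\to0$. For the block diagonal part, Lemmas~\ref{lem:post}, \ref{lem:ratio} and \ref{lem:base} give
\begin{align}
E\sum_j(X\Lambda)_j^TZ_j(X\Lambda)_j
&=\frac1J\sum_jE_0\big(\rho\,r_j^2\,r^T\Pi\Lambda Z_j\Lambda^T\Pi^Tr\big)+O(J^{-1/2})\notag\\
&=\frac1J\sum_j\tr\{Z_jT_j(\Lambda)\}+O(J^{-1/2}).\label{eq:second}
\end{align}
The last step holds because $E_0(r_j^2rr^T\mid f)$ equals $w_jW$ except in entry $(j,j)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
\emph{Step 1: the linear term.} We first show that
\begin{equation}\label{eq:linear}
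\sum_jU_j^TG_j^{-1}U_j=q+1+o_p(1).
\end{equation}
The vectors $\po{r_jg}$ are centered and equal $r_jg+\cO(J^{-1/2})$. Their covariances are thus $G_j+O(J^{-1/2})$, and the left side of \eqref{eq:linear} has mean $q+1+o(1)$. Let $\Upsilon$ stack the vectors $G_j^{-1/2}\po{r_jg}$. Then $E\|\Upsilon\|^4\lesssim J^2$ and $\|\cov\Upsilon\|\lesssim1$. The variance of the left side is at most $J^{-2}(E\|\Upsilon\|^4/N+2\|\cov\Upsilon\|_F^2)$, which tends to zero.

\emph{Step 2: the upper bound.} Fix $\eta>0$. Partition the items into a bounded number of cells, within each of which the vectors $(d_j^0,A_j^0)$ differ by at most $\eta$. Given $\Lambda$, split off every item in $\mathcal S=\{j:\|\Lambda_j\|>\eta\}$ as a cell of its own. Let $P$ average over the resulting cells. Since $|\mathcal S|=O(\eta^{-2})$, the projection $P$ has bounded rank and ranges over $J^{O(1)}$ possibilities. Below, the constants in $O(\eta)$ may depend on $M$ but not on $\eta$.

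For every $x\in\mathbb R^J$ and every $f$,
\begin{equation}\label{eq:cell}
\sum_{j\notin\mathcal S}w_j(\Pi x)_j^2\ge\sum_jw_j(x_j^\perp)^2-\eta\xi\|x\|^2 .
\end{equation}
Indeed, $w_j$ varies by at most $\eta\xi$ within a cell, and centering within a cell reduces a sum of squares. Moreover, $x^\perp$ vanishes on $\mathcal S$, and $\|(\Pi x)^\perp-x^\perp\|\le\eta\xi\|x\|$ because $\|(A^0)^\perp\|\le\eta J^{1/2}$.

In both sums of \eqref{eq:info}, retain only $j\notin\mathcal S$. As in Lemma~\ref{lem:info}, $\sum_{j\notin\mathcal S}\tilde\Gamma_{jj}^2\le\xi(\eta^2+J^{-1/2})$. At a cost of $O(\eta)$, we may therefore delete $\tilde\Gamma_{jj}$ from the first sum and add the terms $l=j$ to the second. Writing $\Psi=\Lambda^T\Pi^TW\Pi\Lambda$, we have $\sum_lw_l\tilde\Gamma_{jl}^2=\|(\Pi\Lambda\Psi^{1/2})_j\|^2$. Apply \eqref{eq:cell} to $Bg$ and to the columns of $\Lambda\Psi^{1/2}$. This gives
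\begin{equation}\label{eq:infolow}
\cI(B,\Lambda\Lambda^T)\ge\sum_jB_j^{\perp T}G_jB_j^\perp+\frac12\sum_j\Lambda_j^{\perp T}T_j(\Lambda)\Lambda_j^\perp-O(\eta).
\end{equation}

Next use Lemma~\ref{lem:matrix} with $Z_j=2\{T_j(\Lambda)+\eta I\}^{-1}$. This choice depends on $\Lambda$, but $T_j(\Lambda)$ is a bounded Lipschitz function of $(d_j^0,A_j^0)$, uniformly in $\Lambda$ and $J$. By the Arzel\`a--Ascoli theorem, the arrays $(Z_j)$ can be approximated to any fixed accuracy, uniformly in $j$, by a bounded number of deterministic arrays. Hence, uniformly in $\Lambda$,
\begin{equation}\label{eq:upX}
\tr(\Lambda^TX\Lambda)\le\frac12\sum_j\Lambda_j^{\perp T}T_j(\Lambda)\Lambda_j^\perp+2k+O(\eta)+o_p(1).
\end{equation}
Finally, Bernstein's inequality gives $\max_P\|PU\|_F=O_p\{(\log J/J)^{1/2}\}$. By \eqref{eq:linear},
\begin{equation}\label{eq:upU}
2\tr(U^TB)\le\sum_jB_j^{\perp T}G_jB_j^\perp+q+1+o_p(1).
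\end{equation}
Combine \eqref{eq:infolow}--\eqref{eq:upU} and let $\eta\to0$ to obtain the upper bound.

\emph{Step 3: directions at the spectral edge.} Let $\Omega_{jl}=E_h(w_jw_l)$, which is bounded above and away from zero. By Sinkhorn (1964), there are $x_j>0$ such that the symmetric matrix $\mathcal K_{jl}=x_j\Omega_{jl}x_l/J$ has unit row sums. These equations force $x_j\asymp1$. Such scalings were used to equalize noise variances by Landa et al.\ (2022). Put $D=\operatorname{diag}(x_j)$ and $\tilde X=D^{1/2}XD^{1/2}$.

By \eqref{eq:second} with $k=1$ and $Z_j=x_j$, together with \eqref{eq:proj},
\[
\|E\tilde X^2-I+\Theta\|\to0
\]
for a positive semidefinite $\Theta$ of bounded trace. Let $\mathcal V$ be the orthogonal complement of the columns of $D^{1/2}A^*$ and the leading $\lceil J^{1/2}\rceil$ eigenvectors of $\Theta$. Let $X'$ be the compression of $\tilde X$ to $\mathcal V$. On $\mathcal V$ the norm of $\Theta$ is $O(J^{-1/2})$, and the compression changes the second moment by $O(J^{1/2}\nu^2)$. So (F2) applies to $X'$. The nuclear norm of $V$ is $O(J)$, and therefore replacing one observation changes the Stieltjes transform of the spectral distribution, at a fixed non-real point, by $O\{(NJ)^{-1/2}\}$. By the Efron--Stein inequality, the semicircle law holds in probability.

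Let $v_1,\dots,v_k$ be orthonormal leading eigenvectors of $X'$. We conclude that, uniformly over unit vectors $v$ in their span,
\begin{equation}\label{eq:edge}
v^T\tilde Xv\ge2-o_p(1).
\end{equation}

\emph{Step 4: these directions are evenly spread.} Apply Lemma~\ref{lem:matrix} to the single column $D^{1/2}v$, using $T_j(D^{1/2}v)\le\sum_l\Omega_{jl}x_lv_l^2$. First take $Z_j=x_j$, and let $P$ project on coordinate $l$. With \eqref{eq:edge} this gives $2\le(1-v_l^2)+1+o_p(1)$. Hence $\|v\|_\infty=o_p(1)$.

Next let $\chi\in\mathbb R^J$ be deterministic with bounded entries and average $\bar\chi$. The entries of $\mathcal K$ are at least $c/J$, so $\mathcal K$ contracts vectors with average zero in the maximum norm. Thus $\psi=\sum_{n\ge0}\mathcal K^n(\chi-\bar\chi\mathbf 1)$ has bounded entries and solves $\psi-\mathcal K\psi=\chi-\bar\chi\mathbf 1$. Take $P=0$ and $Z_j=x_j(1+t\psi_j)$ for small fixed $t$. Then
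\[
2-o_p(1)\le\sum_j\frac{v_j^2}{1+t\psi_j}+\sum_jv_j^2\{1+t(\mathcal K\psi)_j\}=2-t\sum_jv_j^2(\chi_j-\bar\chi)+O(t^2).
\]
Since $t$ may be arbitrarily small and of either sign, uniformly in $v$,
\begin{equation}\label{eq:flat}
\sum_jv_j^2\chi_j=\bar\chi+o_p(1).
\end{equation}

\emph{Step 5: the lower bound.} Set $\Lambda=2^{1/2}D^{1/2}(v_1,\dots,v_k)$. Then $A^{*T}\Lambda=0$, and \eqref{eq:edge} gives $\tr(\Lambda^TX\Lambda)\ge4k-o_p(1)$. Let $\bar w=J^{-1}\sum_jx_jw_j$, so that $E_h\bar w^2=1$. For each fixed $f$, polarization of \eqref{eq:flat} with $\chi_j=x_jw_j$ gives $\Lambda^TW\Lambda=2\bar wI+o_p(1)$. By bounded convergence, $E_h\|\Lambda^TW\Lambda\|_F^2=4k+o_p(1)$. The rows of $\Lambda$ tend to zero uniformly, so \eqref{eq:flatinfo} and \eqref{eq:proj} imply, for bounded $B$,
\[
\cI(B,\Lambda\Lambda^T)\le\sum_jB_j^TG_jB_j+2k+o_p(1).
\]
Choose $B_j=G_j^{-1}U_j$ and then project the columns of $B$ onto the orthogonal complement of those of $A^*$. The projection changes $B$ by $O_p(J^{-1/2})$, because $\|\cov\Upsilon\|\lesssim1$. With probability tending to one, $(B,\Lambda)$ is admissible for a fixed large $M$. By \eqref{eq:linear}, its objective value is at least $q+1+4k-2k-o_p(1)$.
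\end{proof}

\section{Proof of Theorems~\ref{thm:lower} and \ref{thm:weak}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the base point of Lemma~\ref{lem:base}. Permuting its items gives another maximizer, at distance $O(J^{-1/2})$. By \eqref{eq:pop} and Lemmas~\ref{lem:base} and \ref{lem:info}, the two coincide. So $B_0$ has identical rows. Its columns are orthogonal to $A^*=\mathbf 1$, and hence $B_0=0$. Thus $R=\po\rho$, and $w_j=w=\pi'(f)$ for all $j$.

Let $a$ be a unit vector orthogonal to $\mathbf 1$. Then $a^TVa=(a^TY)^2-\po w$ and $E(a^TY)^2=E_hw=E_0\po{\rho w}$. By Taylor expansion and Lemma~\ref{lem:post}, with $H=Jw$,
\[
a^T\Xi a=E_0(\po{\rho w}-\po\rho\po w)=J^{-1}E_0(\rho'w'/w)+O(J^{-3/2}).
\]
Since $w'/w=1-2\pi(f)=-\tanh(f/2)$, integration by parts gives
\[
E_0(\rho'w'/w)\to\int\{h'(f)+fh(f)\}\{1-2\pi(f)\}\,df=\kappa(h).
\]
Apply Lemma~\ref{lem:quad} with $\Delta=(0,0,0,taa^T/J)$ for a small constant $t>0$. As $N/J^3\to\infty$,
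\[
2\{\hat\ell_2-\ell(\theta_0)\}\ge(N/J^2)\{t\kappa(h)-O(t^2)-o_p(1)\}.
\]
In the one-factor model $\Gamma=0$, so Lemmas~\ref{lem:global} and \ref{lem:quad} give $\hat\ell_1-\ell(\theta_0)=O_p(J)=o_p(N/J^2)$. This proves the lower bound.

Finally, let $F=T^{1/2}z$, where $z$ is standard normal and $T>0$ is independent of $z$ and nonconstant with mean one. Gaussian integration by parts gives $\kappa(h)=2E\{(1-T)\pi'(T^{1/2}z)\}$. This is positive because $E_z\pi'(t^{1/2}z)$ is strictly decreasing in $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Use the base point $\theta^*$ and take $h=\varphi$ in the definition of $Q$, with $p_1=2$. The true parameter is $\theta^\dagger=(0,I,0,\Lambda^\dagger\Lambda^{\dagger T})$. It is feasible for $K\ge q+s$ and satisfies $|\theta^\dagger-\theta^*|^2\log N\to0$. By Lemma~\ref{lem:path}, $p_{\theta^\dagger}/p_{\theta^*}\to1$ in $L^2(P_0)$. Hence \eqref{eq:chernoff} persists when the data are drawn from $p_{\theta^\dagger}$, and so does Lemma~\ref{lem:global}.

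For $\theta$ within distance $\eta_0$ of $\theta^*$, put $\Delta=\theta-\theta^\dagger$ and $Z=\lambda_\theta-\lambda_{\theta^\dagger}$. Since $Ee^Z=1$, Lemmas~\ref{lem:post}--\ref{lem:path} give
\[
EZ=-\tfrac12EZ^2+O(|\Delta|^3)=-\tfrac12Q(\Delta)+\{O(\eta_0)+o(1)\}|\Delta|^2\le-c|\Delta|^2
\]
for small $\eta_0$. Combining this with Lemma~\ref{lem:emp} at $\theta'=\theta^\dagger$, and with Lemma~\ref{lem:global}, we obtain uniformly over all feasible $\theta$
\[
\ell(\theta)-\ell(\theta^\dagger)\le-cN\min(1,|\theta-\theta^\dagger|^2)+O_p(J).
\]
Therefore $\hat\ell_K-\hat\ell_{q+s}=O_p(J)$ for $K>q+s$. If $K<q+s$, then either $\Sigma$ is singular or $\operatorname{rank}\Gamma<s$, so $|\theta-\theta^\dagger|\ge\tau$. In that case $\hat\ell_{q+s}-\hat\ell_K\ge cN\tau^2-O_p(J)$. The conditions on $u_K$ exclude both kinds of error.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

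Akaike, H. (1974). A new look at the statistical model identification. \emph{IEEE Transactions on Automatic Control}, 19, 716--723.

Arellano, M. and Bonhomme, S. (2009). Robust priors in nonlinear panel data models. \emph{Econometrica}, 77, 489--536.

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. \emph{Econometrica}, 70, 191--221.

Bai, Z., Choi, K. P. and Fujikoshi, Y. (2018). Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. \emph{Annals of Statistics}, 46, 1050--1076.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. \emph{Inventiones Mathematicae}, 234, 419--487.

Bock, R. D. and Aitkin, M. (1981). Marginal maximum likelihood estimation of item parameters: Application of an EM algorithm. \emph{Psychometrika}, 46, 443--459.

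Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. \emph{Geometric and Functional Analysis}, 34, 1734--1838.

Chen, Y. and Li, X. (2022). Determining the number of factors in high-dimensional generalized latent factor models. \emph{Biometrika}, 109, 769--782. Appendices in arXiv:2010.02326.

Chen, Y., Moustaki, I. and Zhang, H. (2020). A note on likelihood ratio tests for models with latent variables. \emph{Psychometrika}, 85, 996--1012.

Chesher, A. (1984). Testing for neglected heterogeneity. \emph{Econometrica}, 52, 865--872.

Cui, C. and Xu, G. (2026). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.

Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Annals of Statistics}, 37, 979--1012.

Hayashi, K., Bentler, P. M. and Yuan, K.-H. (2007). On the likelihood ratio test for the number of factors in exploratory factor analysis. \emph{Structural Equation Modeling}, 14, 505--526.

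He, Y., Wang, Z. and Xu, G. (2021). A note on the likelihood ratio test in high-dimensional exploratory factor analysis. \emph{Psychometrika}, 86, 442--463.

Landa, B., Zhang, T. T. C. K. and Kluger, Y. (2022). Biwhitening reveals the rank of a count matrix. \emph{SIAM Journal on Mathematics of Data Science}, 4, 1420--1446.

Lee, J. (2026). How common are estimated latent-distribution departures from normality? Evidence from 504 item-response data sets. arXiv:2608.06817.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. \emph{American Journal of Mathematics}, 121, 453--486.

Nadler, B. (2010). Nonparametric detection of signals by information theoretic criteria: Performance analysis and an improved estimator. \emph{IEEE Transactions on Signal Processing}, 58, 2746--2756.

Nguyen, H. D. and Hirose, K. (2026). Consistency of the Bayesian information criterion for model selection in exploratory factor analysis. arXiv:2604.07998.

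Reckase, M. D. (2009). \emph{Multidimensional Item Response Theory}. Springer, New York.

Schwarz, G. (1978). Estimating the dimension of a model. \emph{Annals of Statistics}, 6, 461--464.

Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Annals of Mathematical Statistics}, 35, 876--879.

Suzuki, J. (2026). Selecting the number of ability dimensions in item response theory using singular BIC. arXiv:2610.26144.

\endgroup
\end{document}
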